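\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\Mag}{\operatorname{Mag}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1}}

\title{Steiner Systems Maximize Magnitude:\\ Optimal Pareto Front Approximations with Many Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which $\mu$ points of the linear Pareto front $a_1+\dots+a_d=1$ generate the dominated set of largest $\ell_1$ \emph{magnitude} when there are many objectives and too few points for a fine grid. The answer is given by combinatorial designs. For $\mu\le d$, the optimal populations correspond to balanced partitions of the objectives. For $\mu=d+\binom d2/\binom k2$, we prove an upper bound that is attained exactly by the simplex vertices together with the block barycenters of a Steiner system $S(2,k,d)$. In particular, the optimal value for $d=n^2+n+1$ and $\mu=2d$ decides whether a projective plane of order $n$ exists. These statements also hold for hypervolume with every anchor point $(-\rho,\dots,-\rho)$, $\rho\ge2$.

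We further show that Steiner systems of strength three with large blocks give exact magnitude optima, and that for $d\ge3$ a complete Das--Dennis grid is optimal if and only if its level is at most two. Finally, we determine the maximal magnitude asymptotically as $d\to\infty$ for all $\mu=o(d^3)$. At the scale $\mu\asymp d^2$, the limit is a piecewise linear function with one corner for each block size.
\end{abstract}

\section{Introduction}

A set indicator expresses a preference among finite approximations of a Pareto front. This preference is described by its \emph{optimal $\mu$-distributions}, the populations of $\mu$ points on which the indicator is largest~\cite{ABBZ}. Emmerich~\cite{Em} recently proposed the magnitude of the dominated set as an indicator, building on the theory of Leinster and Meckes~\cite{Le,LM}. He expressed it as a weighted sum of the volumes of all coordinate projections and deduced strict Pareto compliance. On the simplex with three objectives, his experiments singled out the complete Das--Dennis grids~\cite{DD}, which he conjectured to be projected-stationary. Experiments on curved fronts followed in~\cite{Em2}.

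The weights in the projection formula do not depend on the number $d$ of objectives: each objective receives weight $1/2$, each pair $1/4$, and so on. This suggests a question that is hardly visible for $d=3$. \emph{If there are fewer points than pairs of objectives, how does a magnitude-optimal population divide the pairs among its points?} A point with many positive coordinates contributes to many projections, but its projections tend to overlap those of other points. We show that the best compromise is a design, whenever a suitable design exists.

\begin{example}[Fourteen points for seven objectives]
Let $d=7$. Take the seven vertices of the unit simplex. For each line $\{i,i+1,i+3\}$ (mod $7$) of the Fano plane, add the point with value $1/3$ in these three coordinates. The dominated set $D$ projects onto a unit interval on each axis, onto a square of side $1/3$ in each of the $21$ coordinate planes, and onto a cube of side $1/3$ for seven triples. All other projections of positive dimension have volume zero. Hence
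\[
\Mag(D)=1+\frac72+\frac{21}{4\cdot9}+\frac{7}{8\cdot27}=\frac{1105}{216}\approx5.116.
\]
Seven edge midpoints in place of the Fano points give only $4.9375$. By Corollary~\ref{cor:exact}, the Fano population is the global maximizer among all populations of fourteen points on the simplex, and it is unique up to relabeling the objectives.
\end{example}

Magnitude is a multiple of hypervolume with a shifted anchor point; see Emmerich~\cite{Em3} and the analysis of anchor shifts by Wittmann and Boehmer~\cite{WB}. The closest earlier work therefore concerns hypervolume. Its optimal distributions on linear fronts are known exactly for two objectives~\cite{ABBZ,Br}, and structural results exist for three~\cite{ABB}. Shang et al.~\cite{Sh} solve several three-objective fronts made of line segments. On the full triangle, with anchor coordinates $-1/H$, they prove that the Das--Dennis grid of level $H$ cannot be improved by exchanging one point, and they find better populations numerically for $H\ge3$. We know of no earlier determination of globally optimal populations on the simplex in arbitrary dimension, beyond trivial cases, and of no earlier connection between this problem and block designs.

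Our upper bounds use weak duality for maximum coverage, which is standard in location theory~\cite{CFN}. The idea of a dual certificate whose equality cases are designs comes from Delsarte~\cite{De} and from Cohn and Kumar~\cite{CK}. The work here lies in finding certificates that are sharp on the whole continuous simplex.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=2em]
\item We prove upper bounds on magnitude whose equality cases are exactly designs of strength one, two and three (Theorem~\ref{thm:main}). No symmetry of the population is assumed.
\item We obtain all optimal populations for infinite families of pairs $(d,\mu)$, and decide which Das--Dennis grids are optimal (Corollary~\ref{cor:exact} and Proposition~\ref{prop:DD}).
\item We find the asymptotic maximum for all $\mu=o(d^3)$, and for all $\mu$ strictly between two consecutive powers of $d$ (Theorem~\ref{thm:asym}).
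\end{enumerate}

Section~2 fixes notation, and Section~3 states the main bound and the duality argument. Sections~4--6 construct the certificates. Section~7 lists exact optimal distributions, Section~8 treats the limit $d\to\infty$, and Section~9 concludes.

\section{Preliminaries on magnitude and designs}

We first put the indicator in a form that allows a change of scale, and then introduce the candidate populations.

\myparagraph{The projection formula.}
All objectives are maximized. Let $d\ge2$, $[d]=\{1,\dots,d\}$ and $\Delta=\{a\in[0,\infty)^d:\sum_i a_i=1\}$. A \emph{population} is a finite multiset $A$ of points of $\Delta$, and its dominated set is $D(A)=\bigcup_{a\in A}[0,a]$. Write $a_S=(a_i)_{i\in S}$. For $s>0$ define
\begin{equation}\label{eq:M}
M_s(A)=1+\sum_{\emptyset\ne S\subseteq[d]}s^{|S|}\vol\Bigl(\bigcup_{a\in A}[0,a_S]\Bigr),
\end{equation}
where $\vol$ is Lebesgue measure of the appropriate dimension. The projection formula of~\cite{Em} (see also~\cite[Appendix~D]{Em3}) states that $\Mag(D(A))=M_{1/2}(A)$ for nonempty $A$. All our proofs start from~\eqref{eq:M}. The maximum of $M_s$ over populations of size $\mu$ exists by compactness, and we denote it by $M_s^*(d,\mu)$.

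\begin{remark}[Hypervolume]
Split $\bigcup_{a\in A}\prod_i[-1/s,a_i]$ according to the set of nonnegative coordinates. This gives the known identity~\cite{Em3,WB} that hypervolume with anchor point $(-1/s,\dots,-1/s)$ equals $s^{-d}M_s(A)$. Results for $0<s\le1/2$ therefore cover both magnitude and hypervolume with any anchor point $(-\rho,\dots,-\rho)$, $\rho\ge2$.
\end{remark}

Let $e_j$ be the $j$th elementary symmetric polynomial, and put
\[
T_r(a)=\sum_{j\ge r}s^je_j(a),\qquad
\psi_r(m)=\sum_{j\ge r}\binom mj\Bigl(\frac sm\Bigr)^j,\qquad
\tau_r=\sum_{j\ge r}\frac{s^j}{j!}.
\]
For $a\in\Delta$, the number $j!\,e_j(a)$ is the probability that $j$ independent samples from $a$ are distinct. Hence
\begin{equation}\label{eq:chain}
1=e_1(a)\ge2!\,e_2(a)\ge3!\,e_3(a)\ge\cdots,\qquad T_r(a)\le\tau_r .
\end{equation}
Also $\psi_r(m)\le\tau_r$, and $\psi_r(m)\to\tau_r$ as $m\to\infty$. For $s\le1/2$ we will use the estimates
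\begin{equation}\label{eq:num}
e^s<\tfrac53,\qquad \tau_2\le\tfrac12s^2e^s<\tfrac s2,\qquad
\tau_3\le4\bigl(\sqrt e-\tfrac{13}8\bigr)s^2<\tfrac{s^2}{10}.
\end{equation}

\myparagraph{Grids, barycenters and designs.}
The Das--Dennis grid of level $H\ge1$ is $G_H=\Delta\cap H^{-1}\mathbb Z^d$, and we set $G_0=\emptyset$. Thus $G_1$ consists of the vertices, $G_2$ adds the edge midpoints, and
\[
M_s(G_0)=1,\qquad M_s(G_1)=1+ds,\qquad M_s(G_2)=1+ds+\binom d2\frac{s^2}4 .
\]

\begin{definition}
The \emph{barycenter} $g_B$ of a nonempty set $B\subseteq[d]$ has coordinates $1/|B|$ on $B$ and $0$ elsewhere. For a family $\B$ of such sets, called \emph{blocks}, write $g_\B=\{g_B:B\in\B\}$. The family is an \emph{$r$-packing} if every $r$-subset of $[d]$ lies in at most one block. It is a \emph{design} $S(r,K,d)$, of \emph{strength} $r$, if every $r$-subset lies in exactly one block and all block sizes belong to $K$. For $K=\{k\}$ it is a \emph{Steiner system} $S(r,k,d)$.
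\end{definition}

\begin{lemma}[value of a packing]\label{lem:pack}
If $\B$ is an $r$-packing, then
\[
M_s(g_\B)\ge\sum_{B\in\B}\psi_r(|B|),\qquad
M_s(G_{r-1}\cup g_\B)\ge M_s(G_{r-1})+\sum_{B\in\B}\psi_r(|B|).
\]
\end{lemma}

\begin{proof}
A set $S$ with $|S|\ge r$ lies in at most one block. The terms of $M_s(g_\B)$ with $|S|\ge r$ therefore sum to $\sum_B\psi_r(|B|)$. The corresponding terms of $M_s(G_{r-1})$ vanish.
\end{proof}

\myparagraph{Two consecutive block sizes.}
For integers $m\ge\max(1,r-1)$ and $k\ge r$, define
\[
\alpha_{r,m}=\frac{\psi_r(m+1)-\psi_r(m)}{\binom m{r-1}},\qquad
L_{r,k}(m)=\psi_r(m)-\binom mr\alpha_{r,k},\qquad
p_{r,k}=L_{r,k}(k).
\]
Then
\begin{equation}\label{eq:incr}
L_{r,k}(m+1)-L_{r,k}(m)=\binom m{r-1}(\alpha_{r,m}-\alpha_{r,k}),
\end{equation}
so $L_{r,k}(k+1)=p_{r,k}$ as well. One may read $\alpha_{r,k}$ as the price of an $r$-set of objectives, and $p_{r,k}$ as the profit of a block of size $k$ or $k+1$.

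\begin{lemma}[best block sizes]\label{lem:const}
Let $0<s\le1/2$, $r\in\{1,2\}$ and $k\ge r$. Then
\[
0<\alpha_{r,k}\le\frac{e^ss^2}{2k^r(k+1)}.
\]
Moreover $L_{r,k}(m)\le p_{r,k}$ for all integers $m\ge1$, with equality exactly for $m\in\{k,k+1\}$.
\end{lemma}

\begin{proof}
Let $f(x)=(1+s/x)^x$ for $x\ge1$, and write $u=s/x$. Then
\[
0<(\log f)'=\log(1+u)-\frac u{1+u}\le\frac{u^2}2,\qquad
(\log f)''=-\frac{u^2}{x(1+u)^2}.
\]
Since $xu^2(1+u)^2\le9/16<4$, we get $f''<0$. Thus $\alpha_{r,m}=(f(m+1)-f(m))/m^{r-1}$ is positive and strictly decreasing in $m$, and~\eqref{eq:incr} gives the second claim. Integrating $f'(x)\le e^ss^2/(2x^2)$ over $[k,k+1]$ gives the first.
\end{proof}

\section{The design bound and its covering certificate}

We can now state the main result.

\begin{theorem}[design bound]\label{thm:main}
There is an absolute constant $k_3$ with the following property. Suppose that $d\ge r$ and that one of these conditions holds:
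\begin{enumerate}[label=\textup{(\roman*)},leftmargin=3em]
\item $r=1$, $k\ge1$ and $0<s\le1/2$;
\item $r=2$, $k\ge2$ and $0<s\le1/2$;
\item $r=3$, $k\ge k_3$ and $s=1/2$.
\end{enumerate}
Then every population $A$ of $\mu$ points in $\Delta$ satisfies
\begin{equation}\label{eq:main}
\boxed{\;M_s(A)\le M_s(G_{r-1})+\binom dr\alpha_{r,k}+\bigl(\mu-|G_{r-1}|\bigr)\,p_{r,k}.\;}
\end{equation}
Equality holds if and only if $A=G_{r-1}\cup g_\B$ for a design $\B$ of type $S(r,\{k,k+1\},d)$.
\end{theorem}

For such a design, $\psi_r(|B|)=\binom{|B|}r\alpha_{r,k}+p_{r,k}$ for each block, and $\sum_B\binom{|B|}r=\binom dr$. By Lemma~\ref{lem:pack}, the value of $G_{r-1}\cup g_\B$ is at least the right-hand side of~\eqref{eq:main}. It remains to prove the inequality and the necessity of the equality condition.

A \emph{certificate} is a sequence of compact, permutation-invariant sets $Q_j\subseteq[0,\infty)^j$, $j\ge1$. Any $Q_j$ that we do not specify is empty. Given a certificate, put
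\[
\Phi_r(a)=\sum_{|S|\ge r}s^{|S|}\vol\bigl([0,a_S]\setminus Q_{|S|}\bigr)\le T_r(a).
\]

\begin{lemma}[certificate bound]\label{lem:cert}
If $\Phi_1\le p$ on $\Delta$, then every population of size $\mu$ satisfies
\[
M_s(A)\le1+\sum_{j\ge1}\binom djs^j\vol(Q_j)+\mu p .
\]
If equality holds, then $\Phi_1(a)=p$ for all $a\in A$, and for every nonempty $S$, up to null sets,
\begin{enumerate}[label=\textup{(E\arabic*)},leftmargin=3.5em]
\item the boxes $[0,a_S]$, $a\in A$, cover $Q_{|S|}$;
\item the sets $[0,a_S]\setminus Q_{|S|}$, $a\in A$, are pairwise disjoint.
\end{enumerate}
\end{lemma}

\begin{proof}
For every nonempty $S$,
\begin{equation}\label{eq:cover}
\vol\Bigl(\bigcup_{a\in A}[0,a_S]\Bigr)\le\vol(Q_{|S|})+\sum_{a\in A}\vol\bigl([0,a_S]\setminus Q_{|S|}\bigr),
\end{equation}
and equality requires (E1) and (E2). Multiply by $s^{|S|}$ and sum.
\end{proof}

The problem for $\mu$ points is thus reduced to an inequality for a single point. Appending zero coordinates does not change $\Phi_r$, so in proving such an inequality we may assume $d\ge k+1$.

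\section{Partitions and the role of the vertices}

We begin with the one-dimensional projections. One estimate settles the case $r=1$ and also accounts for the vertices in the other two cases.

\begin{lemma}\label{lem:axis}
Let $0<s\le1/2$, $a\in\Delta$, $\emptyset\ne J\subseteq[d]$ and $\sigma=\sum_{i\notin J}a_i$. Then $T_1(a)\le\psi_1(|J|)+s\sigma$, with equality only for $a=g_J$.
\end{lemma}

\begin{proof}
Put $m=|J|$ and $u=s(1-\sigma)/m$. By the arithmetic--geometric mean inequality,
\[
1+T_1(a)=\prod_i(1+sa_i)\le(1+u)^me^{s\sigma}.
\]
At $\sigma=0$ the right-hand side equals $1+\psi_1(m)$. Its derivative in $\sigma$ is $su(1+u)^{m-1}e^{s\sigma}\le s^2e^s<s$. The inequality follows, and equality forces $\sigma=0$ and equal coordinates on $J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(i)}]
Take $Q_1=[0,c]$ with $sc=\alpha_{1,k}$. Lemma~\ref{lem:const} gives $0<c<1/(k+1)$. We have $\Phi_1(a)=T_1(a)-s\sum_i\min(a_i,c)$. Let $J=\{i:a_i>c\}$. If $J$ is empty, then
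\[
\Phi_1(a)=T_2(a)<s/2<s-sc=L_{1,k}(1)\le p_{1,k}.
\]
Otherwise Lemmas~\ref{lem:axis} and~\ref{lem:const} give $\Phi_1(a)\le L_{1,k}(|J|)\le p_{1,k}$, with equality only if $a=g_J$ and $|J|\in\{k,k+1\}$. Lemma~\ref{lem:cert} now yields~\eqref{eq:main}. In the case of equality, each index lies in at least one block by (E1). It lies in at most one by (E2), because $c<1/(k+1)$.
\end{proof}

\begin{lemma}[adding the vertices]\label{lem:vertex}
Let $0<s\le1/2$ and $0<p<s/2$. Suppose that $\Phi_2\le p$ on $\Delta$, and take $Q_1=[0,1-p/s]$. Then $\Phi_1\le p$ on $\Delta$. If $\Phi_1(a)=p$, then $a$ is a vertex or $\Phi_2(a)=p$.
\end{lemma}

\begin{proof}
If no coordinate exceeds $1-p/s$, then $\Phi_1(a)=\Phi_2(a)$. Otherwise exactly one does, since $1-p/s>1/2$. Write it as $a_i=1-\sigma$. Then
\[
\Phi_1(a)=\Phi_2(a)+p-s\sigma\le T_2(a)+p-s\sigma .
\]
Lemma~\ref{lem:axis} with $J=\{i\}$ gives $T_2(a)\le s\sigma$, with equality only at the vertex.
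\end{proof}

\section{A triangular certificate for designs of strength two}

For pairs of objectives, the area of $Q_2$ is dictated by $\alpha_{2,k}$, but its shape is free. A triangle works for all block sizes.

\begin{proposition}[triangle certificate]\label{prop:tri}
Let $0<s\le1/2$ and $k\ge2$. Define $\ell>0$ by $s^2\ell^2/2=\alpha_{2,k}$, and take $Q_2=\{(x,y)\in[0,\infty)^2:x+y\le\ell\}$. Then $\ell<1/(k+1)$ and $\Phi_2\le p_{2,k}$ on $\Delta$. Equality holds exactly at the barycenters of sets of size $k$ or $k+1$.
\end{proposition}

\begin{proof}
Write $\alpha=\alpha_{2,k}$ and $p=p_{2,k}$. For $k=2$, direct calculation gives $\ell^2=1/12+s/27<1/9$. For $k\ge3$, Lemma~\ref{lem:const} gives $\ell^2\le e^s/(k^2(k+1))<(k+1)^{-2}$. In particular, $\ell<1/3$ and $\alpha<s^2/18$.

The area of $([0,x]\times[0,y])\cap Q_2$ is
\[
\Omega(x,y)=\tfrac12\bigl[\ell^2-(\ell-x)_+^2-(\ell-y)_+^2+(\ell-x-y)_+^2\bigr].
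\]
Since $\partial_x\Omega=\min\{y,(\ell-x)_+\}$, this function is nondecreasing and concave in $x$, and constant for $x\ge\ell$. On $\Delta$ we have
\[
\Phi_2(a)=\prod_i(1+sa_i)-1-s-s^2\sum_{i<j}\Omega(a_i,a_j).
\]
If $1/|B|\ge\ell$, then $\Phi_2(g_B)=L_{2,k}(|B|)$. The stated barycenters therefore have value $p$.

Let $a$ be a global maximizer, ordered so that $a_1\ge a_2\ge\cdots$. Then $\Phi_2(a)\ge p$. Call a coordinate \emph{large} if it is at least $\ell$, and \emph{small} if it lies in $(0,\ell)$. By Lemma~\ref{lem:const}, it suffices to show that the nonzero coordinates of $a$ are all large and all equal.

\emph{Step 1: two small coordinates.} Suppose that $a_i$ and $a_j$ are small. Let $n_i$ count the indices $h\notin\{i,j\}$ with $a_i+a_h>\ell$, and define $n_j$ likewise. We claim that $n_i+n_j\le1$.

Replace $(a_i,a_j)$ by $(a_i+\varepsilon,a_j-\varepsilon)$ with $\varepsilon$ near $0$. As a function of $\varepsilon$, the product is quadratic with second derivative at least $-2s^2e^s$. The term $-s^2\Omega(a_i+\varepsilon,a_j-\varepsilon)$ has second derivative $2s^2$. All other terms are convex, and $n_i+n_j$ of them are quadratic with second derivative $s^2$. If $n_i+n_j\ge2$, the sum is strictly convex because $e^s<2$. This contradicts maximality.

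\emph{Step 2: there is a large coordinate.} Otherwise $a_1$ and $a_2$ are small. For this pair $n_1\ge n_2$, so Step~1 gives $n_2=0$ and $n_1\le1$. Hence $a_2+a_3\le\ell$, and only the rectangles of the pairs $\{1,2\}$ and $\{1,3\}$ can extend beyond $Q_2$. Their areas outside $Q_2$ are $\frac12(a_1+a_j-\ell)_+^2\le\frac12a_j^2$ for $j=2,3$, and these sum to at most $\ell^2/2$. By~\eqref{eq:num},
\[
\Phi_2(a)\le\tau_3+\alpha<s^2\bigl(\tfrac1{10}+\tfrac1{18}\bigr)<s^2\bigl(\tfrac14-\tfrac1{18}\bigr)<L_{2,k}(2)\le p,
\]
a contradiction.

\emph{Step 3: there is no small coordinate.} Let $m\ge1$ be the number of large coordinates. They are equal, since otherwise averaging them would increase the product and leave all $\Omega$ terms unchanged. A large coordinate is counted by both $n_i$ and $n_j$ in Step~1, so there is at most one small coordinate. Suppose that there is one, of value $y_0$. For $0<y<\ell$, put $u=(1-y)/m$ and
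\[
F(y)=(1+su)^m(1+sy)-1-s-\binom m2\alpha-ms^2\Bigl(\ell y-\frac{y^2}2\Bigr).
\]
By monotonicity of $\Omega$, we have $F(y)\le\Phi_2(u,\dots,u,y,0,\dots,0)$, with equality at $y_0$. Thus $y_0$ maximizes $F$ on $(0,\ell)$. Differentiation gives
\begin{align*}
s^{-2}F'(y)&=(1+su)^{m-1}(u-y)-m(\ell-y),\\
s^{-2}F''(y)&=m-\tfrac{m+1}m(1+su)^{m-1}-\tfrac{m-1}m\,s(1+su)^{m-2}(u-y).
\end{align*}
For $m=1$, the first expression is $1-\ell-y>0$. For $m=2$, the second is $\frac12-2su+\frac12sy>0$, since $su<1/4$. For $m\ge3$, the second is at least $3-e^s(\frac43+\frac16)>0$. In each case $F$ has no interior maximum, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(ii)}]
We have $0<L_{2,k}(2)\le p_{2,k}<\tau_2<s/2$. Combine the triangle with $Q_1=[0,1-p_{2,k}/s]$. Lemmas~\ref{lem:vertex} and~\ref{lem:cert} give
\[
M_s(A)\le1+d(s-p_{2,k})+\binom d2\alpha_{2,k}+\mu p_{2,k},
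\]
which is~\eqref{eq:main}. In the case of equality, every point is a vertex or the barycenter of a block of size $k$ or $k+1$. These barycenters have coordinates at most $1/2$ and cannot cover $Q_1$. So each vertex occurs by (E1), and only once by (E2). Each pair of indices lies in a block by (E1). It lies in only one by (E2), because $[0,1/(k+1)]^2\setminus Q_2$ has positive area.
\end{proof}

\section{Large blocks and designs of strength three}

When the blocks are large, a cube serves as a certificate for every strength. To obtain an exact result for strength three, we combine it with a planar certificate that selects the edge midpoints.

\myparagraph{The cube.}

\begin{proposition}[cube certificate]\label{prop:cube}
Fix $r\ge2$ and $s>0$. As $k\to\infty$, we have $\alpha_{r,k}\asymp k^{-r-1}$ and $p_{r,k}=\tau_r-O(1/k)$. There is $k_0(r,s)$ such that the following holds for all $k\ge k_0$ and all $d$. Define $c>0$ by $(sc)^r=\alpha_{r,k}$, and take $Q_r=[0,c]^r$. Then $c<1/(k+1)$ and $\Phi_r\le p_{r,k}$ on $\Delta$. Equality holds exactly at the barycenters of sets of size $k$ or $k+1$.
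\end{proposition}

\begin{proof}
Implied constants depend only on $r$ and $s$. We have $\psi_r(m)=h(1/m)$, where
\[
h(z)=(1+sz)^{1/z}-\sum_{j=0}^{r-1}\frac{s^j}{j!}\prod_{i=0}^{j-1}(1-iz)
\]
is analytic near $0$, with $h(0)=\tau_r$ and $h'(0)=-\sum_{j\ge r}\binom j2s^j/j!<0$. Hence, beyond some $m_0$, the function $m\mapsto h(1/m)$ is increasing and strictly concave, with increments of order $m^{-2}$. So $\alpha_{r,m}$ is strictly decreasing for $m\ge m_0$, and the two asymptotic statements hold. In particular $c\asymp k^{-1-1/r}$, so $c<1/(k+1)$ for large $k$.

Write $\bar a_i=\min(a_i,c)$, so that $\Phi_r(a)=T_r(a)-s^re_r(\bar a)$. The stated barycenters have value $p_{r,k}$. Let $a$ be a global maximizer. By~\eqref{eq:chain} and $1-2e_2(a)=\sum_ia_i^2$,
\[
\frac{s^r}{r!}\sum_ia_i^2+s^re_r(\bar a)\le\tau_r-\Phi_r(a)\le\tau_r-p_{r,k}=O(1/k).
\]
Choosing $r$ distinct indices one at a time shows that $r!\,e_r(\bar a)\ge(\sum_i\bar a_i-rc)_+^r$. Thus $\sum_i\bar a_i\le1/2$ for large $k$, and the coordinates exceeding $c$ have total mass at least $1/2$. Let $m$ be their number. The Cauchy--Schwarz inequality gives $1/4\le m\sum_ia_i^2$, so $m\ge\delta k$ for a constant $\delta>0$. One of these coordinates, say $a_j$, is at most $1/m$.

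Suppose that $0<a_i\le c$ for some $i$, and move all of this mass to coordinate $j$. Each $e_n(a)$ with $n\ge r$ decreases by at most $a_ia_j/(n-2)!$. So $T_r$ decreases by at most $s^2e^sa_i/m=O(a_i/k)$. On the other hand, $s^re_r(\bar a)$ decreases by at least $s^ra_i\binom m{r-1}c^{r-1}$, which is at least a constant multiple of $a_ik^{-1+1/r}$. For large $k$ the move increases $\Phi_r$, a contradiction.

All nonzero coordinates therefore exceed $c$. If they were unequal, averaging them would preserve $\bar a$ and increase $T_r$, by Maclaurin's inequality and $m\ge r$. Hence $a$ is a barycenter and $\Phi_r(a)=L_{r,k}(m)$. For large $k$, both $m$ and $k$ exceed $m_0$, and~\eqref{eq:incr} forces $m\in\{k,k+1\}$.
\end{proof}

\myparagraph{The kite.}
Given $q\in(1/12,1/8]$, define $\gamma\in(1/2,1]$ by $q=\gamma/(4(1+\gamma))$. Put
\begin{equation}\label{eq:kite}
N(x,y)=2\max\{x+\gamma y,\;y+\gamma x\},\qquad
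Q_2=\{(x,y)\in[0,\infty)^2:N(x,y)\le1\}.
\end{equation}
This kite has area $1/(4(1+\gamma))=1/4-q$, and $[0,1/4]^2\subseteq Q_2\subseteq[0,1/2]^2$. Let $\phi(x,y)$ be the area of $([0,x]\times[0,y])\setminus Q_2$.

\begin{proposition}[kite certificate]\label{prop:kite}
For all $a\in\Delta$,
\[
\sum_{i<j}\phi(a_i,a_j)\le q\bigl(1-6e_3(a)\bigr).
\]
Moreover, $\phi(x,1-x)=q$ only for $x=1/2$.
\end{proposition}

\begin{proof}
Both claims are clear at a vertex, so assume that all coordinates are less than $1$. Put
\[
\eta(x)=2x+\frac x{1-x},\qquad W(x,y)=xy\bigl(\eta(x)+\eta(y)\bigr).
\]
By Newton's identities,
\[
\sum_{i<j}W(a_i,a_j)=\sum_ia_i(1-a_i)\eta(a_i)=\sum_i(3a_i^2-2a_i^3)=1-6e_3(a).
\]
In particular $W(x,1-x)=1$. For the inequality it suffices to prove $\phi(x,y)\le qW(x,y)$ when $0<y\le x$ and $x+y\le1$.

The width of $Q_2$ at height $v\in[0,1/2]$ is $w(v)=\min\{\frac12-\gamma v,\,(\frac12-v)/\gamma\}$. For $x\ge1/2$ we have $\phi(x,y)=xy-\int_0^yw$.

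\emph{Case 1: $x+y=1$.} Write $x=1/2+\varepsilon$. Then
\[
\phi(x,y)=q-\varepsilon^2+\int_{1/2-\varepsilon}^{1/2}w\le q-\varepsilon^2+\frac{\varepsilon^2}{2\gamma}.
\]
This is at most $q$, and less than $q$ if $\varepsilon>0$. This also proves the second claim.

\emph{Case 2: $x\ge1/2$.} Fix $x$ and let $0<y\le1-x$. We have $\phi/y=x-\int_0^1w(ty)\,dt$ and $w'\le-\gamma$ almost everywhere, so $\partial_y(\phi/y)\ge\gamma/2$. Also
\[
\partial_y(qW/y)=qx\bigl(2+(1-y)^{-2}\bigr)\le q(2x+1/x)\le3q\le\gamma/2 .
\]
Thus $(\phi-qW)/y$ is nondecreasing in $y$. It is nonpositive at $y=1-x$ by Case~1.

\emph{Case 3: $x<1/2$.} Put $z=2x$, $o=(1/2,y/z)$, $R=[0,o]$ and $E_t=R\cap\{N>1/t\}$. Then $\phi(x,y)=z^2\vol(E_z)$ and $\phi(o)=\vol(E_1)$. We may assume that $E_z$ is nonempty. Since $1<N(o)\le2$,
\[
0<\theta:=\frac{N(o)-1/z}{N(o)-1}\le2-\frac1z\le z .
\]
If $o+\xi\in E_z$ and $1\le\kappa\le1/\theta$, convexity of $N$ gives
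\[
N(o+\kappa\xi)\ge N(o)-\kappa\bigl(N(o)-N(o+\xi)\bigr)>N(o)-\kappa\theta\bigl(N(o)-1\bigr)\ge1 .
\]
The path $\kappa\mapsto o+\kappa\xi$ can leave $R$ only through a side on a coordinate axis, and $N\le1$ on those sides. Hence $o+\xi/\theta\in E_1$. It follows that $\vol(E_z)\le\theta^2\vol(E_1)$. By Case~2,
\[
\phi(x,y)\le z^4\phi(o)\le qz^4W(o)\le qW(x,y).
\]
The last step uses that $\eta(t)/t^2=2/t+1/(t(1-t))$ decreases on $(0,1/2]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(iii)}]
Let $s=1/2$. Choose $k_3\ge\max\{4,k_0(3,1/2)\}$ such that $p:=p_{3,k}>\tau_3-\tau_4/8$ for all $k\ge k_3$. Then $1/48=\tau_3-\tau_4<p<\tau_3<1/40$, so $q=p/s^2$ lies in $(1/12,1/8)$. Let $Q_2$ be the kite~\eqref{eq:kite}, and let $Q_3$ be the cube of Proposition~\ref{prop:cube}.

We claim that $\Phi_2(a)\le p$, with equality only at edge midpoints and at barycenters of sets of size $k$ or $k+1$. If all coordinates are at most $1/4$, then $\Phi_2(a)=\Phi_3(a)$ and Proposition~\ref{prop:cube} applies.

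Otherwise assume $a_1>1/4$, and write $e_j=e_j(a)$ and $e_j'=e_j(a_2,\dots,a_d)$. From $3e_3'\le(1-a_1)e_2'$ we get $e_3'\le a_1e_2'$, and so $e_3=a_1e_2'+e_3'\le2a_1e_2'$. Therefore
\[
4e_4=\sum_{|S|=3}\Bigl(1-\sum_{i\in S}a_i\Bigr)\prod_{i\in S}a_i\le e_3-a_1^2e_2'\le\tfrac78e_3 .
\]
By~\eqref{eq:chain}, $j!\,e_j\le\frac78\cdot6e_3$ for all $j\ge4$. Hence $T_3(a)\le6e_3(\tau_3-\tau_4/8)$. Proposition~\ref{prop:kite} now gives
\[
\Phi_2(a)\le p(1-6e_3)+6e_3(\tau_3-\tau_4/8)\le p .
\]
Equality requires $e_3=0$, so that $a$ lies on an edge, and then $a$ must be its midpoint. This proves the claim.

With $Q_1=[0,1-p/s]$, Lemmas~\ref{lem:vertex} and~\ref{lem:cert} give
\[
M_s(A)\le1+d(s-p)+\binom d2\Bigl(\frac{s^2}4-p\Bigr)+\binom d3\alpha_{3,k}+\mu p,
\]
which is~\eqref{eq:main}. In the case of equality, each point is a vertex, an edge midpoint, or the barycenter of a block of size $k$ or $k+1$. Only vertices can cover $Q_1$. The squares of the block barycenters lie in $[0,1/4]^2$, so midpoints are needed to cover $Q_2$. Only block barycenters can cover $Q_3$. By (E1) and (E2), each vertex and each midpoint occurs exactly once, and each triple lies in exactly one block.
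\end{proof}

\section{Exact optimal populations and Das--Dennis grids}

The right-hand side of~\eqref{eq:main} depends on $A$ only through $\mu$. As soon as one design with the right number of blocks exists, Theorem~\ref{thm:main} therefore identifies all optimal populations.

\begin{corollary}[exact optimal $\mu$-distributions]\label{cor:exact}
Let $0<s\le1/2$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.5em]
\item For $1\le\mu\le d$, the optimal populations are exactly the sets $g_\B$, where $\B$ is a partition of $[d]$ into $\mu$ blocks whose sizes differ by at most one.
\item Suppose that $k\ge2$ and that $b=\binom d2/\binom k2$ is an integer. Then
\[
M_s^*(d,d+b)\le1+ds+b\bigl((1+s/k)^k-1-s\bigr),
\]
with equality if and only if a Steiner system $S(2,k,d)$ exists. In that case the optimal populations are exactly the sets $G_1\cup g_\B$ for these systems $\B$.
\item Suppose that the complete graph on $[d]$ contains $j$ edge-disjoint triangles, and let $\mu=\binom{d+1}2-2j$. The optimal populations are exactly those obtained from $G_2$ by choosing $j$ such triangles and replacing the three edge midpoints of each by its barycenter.
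\item If $s=1/2$, $d\ge k\ge k_3$ and $\B$ is a Steiner system $S(3,k,d)$, then $G_2\cup g_\B$ is optimal. Every optimal population of the same size has this form.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), use Theorem~\ref{thm:main}(i) with $k=\lfloor d/\mu\rfloor$. For (b) and (d), note that an $S(r,\{k,k+1\},d)$ with $\binom dr/\binom kr$ blocks has no block of size $k+1$. For (c), an $S(2,\{2,3\},d)$ has $\binom d2-2j$ blocks precisely when $j$ of them are triples.
\end{proof}

\begin{remark}
By Wilson's theorem~\cite{Wi}, for fixed $k$ an $S(2,k,d)$ exists for all large $d$ with $k-1\mid d-1$ and $k(k-1)\mid d(d-1)$. A projective plane of order $n\ge2$ is an $S(2,n+1,d)$ with $d=n^2+n+1$. It therefore exists if and only if
\[
M^*_{1/2}(d,2d)=1+d\Bigl(\Bigl(1+\frac1{2n+2}\Bigr)^{n+1}-1\Bigr).
\]
Part~(d) applies to the inversive planes $S(3,n+1,n^2+1)$ for all large prime powers $n$. Table~\ref{tab:exact} lists small cases; the facts about designs are taken from~\cite{CD}.
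\end{remark}

\begin{table}[ht]
\centering
\caption{Global maxima of magnitude. Populations are counted up to relabeling the objectives.}
\label{tab:exact}
\begin{tabular}{rrllr}
\hline
$d$&$\mu$&Maximum&Optimal population&Number\\
\hline
3&4&$559/216$&vertices and centroid&1\\
3&6&$43/16$&$G_2$&1\\
7&14&$1105/216$&vertices and Fano plane&1\\
9&21&$59/9$&vertices and affine plane of order 3&1\\
13&26&$36141/4096$&vertices and projective plane of order 3&1\\
15&50&$2501/216$&vertices and a Steiner triple system&80\\
\hline
\end{tabular}
\end{table}

\myparagraph{Complete grids.}
The first two Das--Dennis grids come from the trivial designs $S(1,1,d)$ and $S(2,2,d)$. No further grid is optimal.

\begin{proposition}[optimality of Das--Dennis grids]\label{prop:DD}
Let $d\ge3$ and $0<s\le1/2$. For $H\in\{1,2\}$, the grid $G_H$ is the unique optimal population of its size. For $H\ge3$ it is not optimal. For fixed $H\ge4$,
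\[
\limsup_{d\to\infty}\frac{\Mag(D(G_H))}{M_{1/2}^*(d,|G_H|)}\le\frac{2\,(H+1)!}{H^H}<1 .
\]
\end{proposition}

\begin{proof}
The cases $H=1,2$ are Corollary~\ref{cor:exact}(a) and~(b). For the rest we count cells, as in~\cite{Em} for $d=3$. Up to a null set, the projection of $D(G_H)$ onto $S$ is the union of the cubes of side $1/H$ with upper corner $n/H$, where $n$ is a vector of positive integers indexed by $S$ with $\sum_in_i\le H$. If $\sum_in_i<H$, the cube is covered by at least two grid points. If $\sum_in_i=H$, it is covered only by the grid point that equals $n/H$ on $S$ and vanishes elsewhere.

For $H\ge3$, removing the point $(H-2,1,1,0,\dots,0)/H$ therefore lowers $M_s$ by exactly $(s/H)^3$. Adding the point $(1-\frac1{2H},\frac1{2H},0,\dots,0)$ covers the new square $[1-\frac1H,1-\frac1{2H}]\times[0,\frac1{2H}]$. This raises $M_s$ by at least $s^2/(4H^2)>(s/H)^3$, so $G_H$ is not optimal.

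The cell count also gives $M_s(G_H)=\sum_j\binom dj\binom Hj(s/H)^j$, which is asymptotic to $|G_H|(s/H)^H$ as $d\to\infty$. For fixed $k>H$, a greedy choice produces an $(H+1)$-packing with at least a constant times $d^{H+1}$ blocks of size $k$. Use $|G_H|$ of these blocks in Lemma~\ref{lem:pack}, and then let $k\to\infty$. This gives
\[
\liminf_{d\to\infty}\frac{M_s^*(d,|G_H|)}{|G_H|}\ge\tau_{H+1}>\frac{s^{H+1}}{(H+1)!},
\]
and the last claim follows with $s=1/2$.
\end{proof}

The bound on the ratio tends to zero exponentially in $H$. With sufficiently many objectives, the grid of level six already attains less than $22\%$ of the maximal magnitude.

\section{Asymptotics for polynomial population sizes}

Exact designs are subject to divisibility conditions, but approximate designs always exist. We use the following consequence of the theorem of Pippenger and Spencer~\cite{PS}, which builds on work of R\"odl~\cite{Ro}. Consider $D$-regular hypergraphs of fixed edge size, with $D\to\infty$, in which any two vertices lie in $o(D)$ common edges. They have matchings that cover all but an $o(1)$ fraction of the vertices.

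\begin{theorem}[maximal magnitude with many objectives]\label{thm:asym}
Fix $r\ge1$ and $s>0$, and let $d\to\infty$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.5em]
\item If $\mu/d^{r-1}\to\infty$ and $\mu/d^r\to0$, then $M_s^*(d,\mu)/\mu\to\tau_r$.
\item Suppose that either $r\le2$, $s\le1/2$ and $k\ge r$, or $r\ge2$ and $k\ge k_0(r,s)$. If $\mu/\binom dr\to\beta$ with $1/\binom{k+1}r\le\beta\le1/\binom kr$, then
\[
M_s^*(d,\mu)\Big/\binom dr\longrightarrow\alpha_{r,k}+\beta p_{r,k}.
\]
\item If $r\le2$ and $\mu/\binom dr\to\beta\in(1,\infty)$, then
\[
M_{1/2}^*(d,\mu)\Big/\binom dr\longrightarrow\frac1{(2r)^r}+(\beta-1)\sum_{j>r}\frac1{2^jj!}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The terms of~\eqref{eq:M} with $|S|<r$ total $O(d^{r-1})$. The others total at most $\sum_{a\in A}T_r(a)\le\mu\tau_r$. Conversely, for fixed $k$ and large $d$, a greedy choice gives an $r$-packing with $\mu$ blocks of size $k$. Lemma~\ref{lem:pack} yields $M_s^*(d,\mu)\ge\mu\psi_r(k)$. Now let $k\to\infty$.

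(b) For the upper bound, use Theorem~\ref{thm:main} in the first case. In the second, sum~\eqref{eq:cover} with weights $s^{|S|}$ over $|S|\ge r$ and apply Proposition~\ref{prop:cube}. Either way,
\[
M_s^*(d,\mu)\le\binom dr\alpha_{r,k}+\mu p_{r,k}+O(d^{r-1}).
\]
For the lower bound, fix positive integers $n_1,n_2$. Let $\mathcal F$ be the disjoint union of $n_1$ complete $r$-uniform hypergraphs on $k$ points and $n_2$ on $k+1$ points, and let $v$ be its number of points. Form an auxiliary hypergraph whose vertices are the $r$-subsets of $[d]$ and whose edges are the copies of $\mathcal F$ in $[d]$. It is regular of degree $\asymp d^{v-r}$, and two vertices lie in $O(d^{v-r-1})$ common edges. An almost perfect matching gives an $r$-packing $\B$ with
\[
\frac{|\B|}{\binom dr}\to\beta':=\frac{n_1+n_2}{n_1\binom kr+n_2\binom{k+1}r},\qquad
\frac1{\binom dr}\sum_{B\in\B}\psi_r(|B|)\to\alpha_{r,k}+\beta'p_{r,k}.
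\]
To obtain exactly $\mu$ points, add arbitrary points or delete blocks. Each deletion lowers the sum by at most $\tau_r$. Since $\beta'$ can be chosen arbitrarily close to $\beta$, Lemma~\ref{lem:pack} gives the claim.

(c) Let $s=1/2$. Apply Theorem~\ref{thm:main} with strength $r+1$, and let $k\to\infty$ at fixed $d$. By the asymptotics in Proposition~\ref{prop:cube},
\[
M_s^*(d,\mu)\le M_s(G_r)+(\mu-|G_r|)\,\tau_{r+1}.
\]
Conversely, for fixed $k$ and large $d$ there is an $(r+1)$-packing with $\mu-|G_r|$ blocks of size $k$. Lemma~\ref{lem:pack} gives the reverse inequality with $\psi_{r+1}(k)$ in place of $\tau_{r+1}$. Finally, use $|G_r|\sim\binom dr$ and $M_s(G_r)\sim\binom dr(2r)^{-r}$, and let $k\to\infty$.
\end{proof}

\begin{remark}
Together with Corollary~\ref{cor:exact}(a), and after passing to subsequences, the theorem determines the maximal magnitude up to a factor $1+o(1)$ whenever $\mu=o(d^3)$. For $\mu\sim\beta\binom d2$, the limit of $M^*_{1/2}(d,\mu)/\binom d2$ is the polygonal function of $\beta$ with corners $\bigl(1/\binom k2,\ \psi_2(k)/\binom k2\bigr)$ for $k\ge2$, namely
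\[
\Bigl(1,\frac1{16}\Bigr),\quad\Bigl(\frac13,\frac{19}{648}\Bigr),\quad\Bigl(\frac16,\frac{139}{8192}\Bigr),\quad\dots
\]
Beyond $\beta=1$ it continues with slope $\sqrt e-13/8$.
\end{remark}

\section{Conclusion}

With many objectives, maximizing magnitude on the simplex becomes a problem of design theory. When the relevant design exists, an optimal population consists of a grid of low level and of points that each share their mass equally within one block of objectives. Among Das--Dennis grids with at least three objectives, only the first two are optimal. A complete description of the optimal populations, even for $\mu=2d$, would have to settle the existence problem for finite projective planes.

Several questions remain open. First, when no design exists, the bound~\eqref{eq:main} is strict, and we do not determine the exact maximum. Second, we have not computed $k_3$, and for $r\ge3$ our results do not cover small blocks. In particular, we do not know whether $G_3$ is asymptotically optimal as $d\to\infty$. Finally, the certificate bound applies to any front, and it would be interesting to know for which curved fronts designs remain optimal.

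\end{document}
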